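# Formation Control of Rigid Bodies on Trees with Prescribed Performance and Guaranteed Clearance Between All Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distance and orientation formation control of $N$ fully actuated rigid bodies with unknown second-order dynamics over a tree. Existing prescribed performance protocols for this problem separate only agents that share an edge. We give a model-free protocol that respects the prescribed funnels, even if they close exponentially, and keeps every two agents more than $\ell/(5(N-1))$ apart, where $\ell$ is the smallest initial or desired distance. It uses a fixed priority order and exact body-frame measurements within the sensing range, and no communication. If the funnels do not close, it also avoids obstacles of unknown bounded speed. Its clearance from $n$ bodies is then of order $\ell/n$, which is optimal. Without obstacles, a second protocol attains the optimal order $\ell/\sqrt N$ for bodies smaller than that clearance. It needs absolute positions, one message per edge and initially wide funnels. Its clearance is independent of $N$ when the edge lengths are at most a fixed multiple of $\ell$. Finally, no closed loop that respects the funnels and depends continuously on the initial state can exclude collisions from all admissible initial states.

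## 1 Introduction

Formation control asks a team of agents to reach prescribed relative configurations using local information. In the distance-based version, only the lengths of selected edges are specified [1]. Prescribed performance control [2, 3] adds a transient specification: each error must remain in a funnel chosen by the designer, although the dynamics are unknown.

Nikou, Verginis and Dimarogonas [4] combined the two for rigid bodies whose sensing graph is a tree. Their theorem confines the distance and orientation errors to funnels of positive final width, and so keeps adjacent agents in range and apart. Non-adjacent agents may collide, and their separation is left as future work. The sequel [5] replaces Euler angles by rotation matrices and uses body-frame measurements. It again leaves open the avoidance of the other agents and of obstacles.

Later work covers minimally and infinitesimally rigid graphs near the target [6], higher relative degree with a virtual leader [7], and planar trees with range and field-of-view limits [8]. These results also constrain adjacent pairs only, a limitation of funnel designs noted in [9]. Huang, Meng and Dimarogonas [10] prescribe relative positions rather than distances, and modify the performance controller by a barrier-function constraint. We know of no result that guarantees both the distance funnels and the separation of all pairs from every admissible initial state. Adding a smooth repulsive term cannot do so, by Theorem 3(c) below.

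This paper obtains both guarantees for fully actuated agents with exact measurements. Let $\ell$ be the smallest initial or desired distance.

- **A reactive protocol (Theorem 1, Corollary 1).** On any spanning tree of the sensing graph, it enforces the funnels, drives the errors to zero from every initial attitude, and keeps all pairs more than $\ell/(5(N-1))$ apart. It also handles arbitrarily thin tubes about time-varying distances and, if the tubes do not close, moving obstacles.
- **A lattice protocol (Theorem 2).** It assumes no obstacles, absolute positions, one message per edge and bodies smaller than the clearance. For the funnels of [4] it achieves the clearance $\ell/(9\min\{\lceil\sqrt N\rceil,\lceil18K^2\rceil\})$, where $K\ell$ bounds the edge lengths.
- **Matching limits (Theorem 3).** The order $\ell/\sqrt N$ is optimal under the hypotheses of [4]. The order $\ell/n$ is optimal against $n$ moving obstacles.

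Collisions are thus excluded for bodies smaller than the clearance, and Theorem 3 shows that a size restriction is necessary.

Several ingredients are borrowed. The tracking loop is a variant of those in [3, 11]. Predecessor cascades appear in [12] and priority orders in [13]. Retreating along a free row or column is the robber's strategy on a grid in graph searching [14], and escape from many pursuers goes back to [15]. The lattice routing is in the spirit of [16], and the continuity obstruction in that of [17]. The main new device ties an agent's progress along its escape route to the clearance it has lost, so that no speed needs to be known or measured except its own.

Section 2 collects preliminaries and Section 3 states the problem. Section 4 presents the two protocols, Section 5 proves the limits, and Section 6 concludes.

## 2 Notation and Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ for the standard basis of $\mathbb R^3$. The matrix $S(a)$ satisfies $S(a)b=a\times b$. The rotation angle of $R\in SO(3)$ is $\angle R\in[0,\pi]$, and $\angle(RR')\le\angle R+\angle R'$. The letter $C$ without subscripts denotes constants independent of time.

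### 2.2 Prescribed Performance Control

Fix $\beta\ge0$ and put
$$\rho(t)=e^{-\beta t},\qquad \psi(z)=\frac{z}{1-\|z\|^2}\quad(\|z\|<1).$$
A signal $z$ on $[0,\infty)$ is *tame* if it is locally Lipschitz and $\|\dot z\|\le C\rho$ almost everywhere. For $\beta=0$ this means that $z$ is Lipschitz. The controllers never use the constant $C$.

### 2.3 Dynamical Systems

A differential equation with continuous right-hand side on an open domain has maximal solutions. A maximal solution with a finite final time leaves every compact subset of the domain [18, Ch. II]. We also use the following observation.

**Lemma 1.** *Let $z$ be locally Lipschitz on $[0,\tau)$ with $\|z\|<1$. Suppose that, almost everywhere,*
$$g(t)\,z^\top\dot z\le B-\mu\frac{\|z\|^2}{1-\|z\|^2},$$
*where $g(t),B,\mu>0$. Then $\|z\|^2\le\max\{\|z(0)\|^2,B/(B+\mu)\}<1$.*

*Proof.* The function $\|z\|^2$ decreases whenever it exceeds $B/(B+\mu)$. ∎

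### 2.4 Graph Theory

Let $\mathcal G$ be a tree on $\mathcal V=\{1,\dots,N\}$, rooted at $1$. We number the vertices so that the parent $i^-$ of each $i\ge2$ satisfies $i^-<i$. The edge $\{i^-,i\}$ is indexed by $i$.

## 3 Problem Formulation

### 3.1 System Model

Agent $i$ is a ball of radius $r_i>0$ with pose $x_i=(p_i,R_i)\in\mathbb R^3\times SO(3)$ and velocity $v_i=(\dot p_i,\omega_i)\in\mathbb R^6$. It obeys
$$\dot R_i=R_iS(\omega_i),\qquad M_i(x_i)\dot v_i+f_i(x_i,v_i,t)=u_i. \tag{1}$$
The term $f_i$ collects the Coriolis, gravity and disturbance terms of [4]. Both $M_i$ and $f_i$ are unknown.

**Assumption 1.** $M_i$ is continuous, symmetric and positive definite. The function $f_i$ is continuous, and is bounded uniformly in $t$ on compact sets of $(x_i,v_i)$.

In its own frame, agent $i$ measures its velocity and the relative position of every body within distance $s_i$. It can identify those bodies. It also measures the relative attitude of its parent while the parent is within that distance.

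### 3.2 Problem Statement

For each $i\ge2$ we are given a distance $d_{i,\rm des}$ and a rotation $R_{i,\rm des}$. The errors are
$$e_i^p=\|p_i-p_{i^-}\|^2-d_{i,\rm des}^2,\qquad e_i^q=\angle(R_{i,\rm des}^\top R_{i^-}^\top R_i). \tag{2}$$
As in [4], put $d_{i,\rm col}=r_i+r_{i^-}$, $d_{i,\rm con}=\min\{s_i,s_{i^-}\}$ and
$$C_{i,\rm col}=d_{i,\rm des}^2-d_{i,\rm col}^2,\qquad C_{i,\rm con}=d_{i,\rm con}^2-d_{i,\rm des}^2 .$$
The funnels are
$$-C_{i,\rm col}\,\rho_i^p(t)<e_i^p(t)<C_{i,\rm con}\,\rho_i^p(t),\qquad e_i^q(t)<\rho_i^q(t). \tag{3}$$
Each performance function has the form $(\rho_0-\rho_\infty)e^{-lt}+\rho_\infty$, with its own rate $l>0$ and $0\le\rho_\infty<\rho_0$. We require $\rho_i^p(0)=1$ and $\rho_i^q(0)>e_i^q(0)$. The value $\rho_\infty=0$ is allowed.

**Assumption 2.** $N\ge2$. For every $i\ge2$, both $\|p_i(0)-p_{i^-}(0)\|$ and $d_{i,\rm des}$ lie in $(d_{i,\rm col},d_{i,\rm con})$. Moreover,
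$$\ell:=\min\Big\{\min_{i\ge2}d_{i,\rm des},\ \min_{i\ne j}\|p_i(0)-p_j(0)\|\Big\}>0 .$$

In [4], $\mathcal G$ contains every pair that is initially in mutual range. Non-adjacent agents then start more than $\min\{s_i,s_j\}$ apart, so $\ell$ is simply the shortest initial or desired edge. Assumption 2 therefore holds under the hypotheses of [4].

**Problem 1.** Design model-free control laws such that, for all $t\ge0$, (3) holds and $\|p_i(t)-p_j(t)\|>\delta$ for all $i\ne j$. In addition, all $x_i,v_i,u_i$ must be bounded and the errors (2) must tend to zero.

We call $\delta$ the *clearance*. There are no collisions if $r_i+r_j\le\delta$ for all $i\ne j$.

## 4 Problem Solution

### 4.1 Performance Functions

We solve a more general problem. Agent $1$ receives a parent $1^-=0$, the *anchor*, which is a pose $x_0(t)$ that occupies no space. It may be a moving target, or a fixed pose invented by agent $1$. We also allow a finite set $\mathcal O$ of obstacles with unknown trajectories $p_j(t)$. The *seniors* of agent $i$ are
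$$\mathcal S_i=\{1,\dots,i-1\}\cup\mathcal O .$$

Given profiles $d_i(t)>0$ and $Q_i(t)\in SO(3)$ and tolerances $\epsilon_i>0$, we require, for all $i\in\mathcal V$,
$$\big|\,\|p_i-p_{i^-}\|-d_i(t)\big|<\epsilon_i\rho(t),\qquad \angle(Q_i^\top R_{i^-}^\top R_i)<\epsilon_i\rho(t). \tag{4}$$
Define
$$\ell_i=\min\Big\{\inf_{t\ge0}d_i(t),\ \min_{j\in\mathcal S_i}\|p_i(0)-p_j(0)\|\Big\}. \tag{5}$$

**Assumption 3.** The anchor pose is bounded and tame. The obstacle positions and the profiles are tame. For every $i$:

- $d_i(0)=\|p_i(0)-p_{i^-}(0)\|$ and $Q_i(0)=R_{i^-}(0)^\top R_i(0)$;
- $\ell_i>0$, $\ \epsilon_i\le\min\{1,\ell_i/40\}$, and $d_i(t)+\epsilon_i\rho(t)\le s_i$ for all $t$.

Since $\ell_i<s_i$, agent $i$ can compute $\ell_i$ from its own measurements.

To recover Problem 1, take $\mathcal O=\emptyset$ and let $\beta$ be at least as large as every rate in (3). Fix the anchor at distance $\ell$ from $p_1(0)$ and let $d_1,Q_1$ be constant. For $i\ge2$, choose $\chi_i$ with $\|\chi_i\|=e_i^q(0)$ and $\exp S(\chi_i)=R_{i,\rm des}^\top R_{i^-}(0)^\top R_i(0)$. This is possible for every attitude. Set
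$$d_i(t)^2=d_{i,\rm des}^2+e_i^p(0)\rho(t),\qquad Q_i(t)=R_{i,\rm des}\exp S(\rho(t)\chi_i). \tag{6}$$

**Lemma 2.** *Under Assumption 2, with these choices and all sufficiently small $\epsilon_i$, Assumption 3 holds and $\ell_i\ge\ell$. Moreover, (4) implies (3) and $|e_i^p|+e_i^q\le C\rho$.*

*Proof.* The profiles are tame, and $d_i(t)$ lies between $d_i(0)$ and $d_{i,\rm des}$. Hence $\ell_i\ge\ell$. Agent $1$ has a child, so $\ell<s_1$. Take $\epsilon_i\le\min\{1,\ell/40\}$, $\epsilon_1\le s_1-\ell$ and, for $i\ge2$,
$$3s_i\epsilon_i\le\min\{C_{i,\rm con}-e_i^p(0),\ C_{i,\rm col}+e_i^p(0)\},\qquad \epsilon_i\le\rho_i^q(0)-e_i^q(0).$$
Then $(d_i+\epsilon_i\rho)^2\le d_{i,\rm des}^2+(e_i^p(0)+3s_i\epsilon_i)\rho\le d_{i,\rm con}^2\le s_i^2$. From (4),
$$|e_i^p-e_i^p(0)\rho|<3s_i\epsilon_i\rho,\qquad e_i^q<(e_i^q(0)+\epsilon_i)\rho .$$
Since $\rho\le\rho_i^p$ and $\rho_i^q(0)\rho\le\rho_i^q$, this gives (3). ∎

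### 4.2 Control Design

Each agent steers a reference point on a sphere about its parent, and tracks that point.

**Step I-a.** Put $a_i=\ell_i/4$ and $Y_i=[-a_i,a_i]^2$. Choose a constant $F_i\in SO(3)$ with $d_i(0)R_{i^-}(0)F_i\mathbf e_3=p_i(0)-p_{i^-}(0)$. For $y\in Y_i$ define
$$\Phi_i(t,y)=p_{i^-}(t)+R_{i^-}(t)F_i\Big[y_1,\ y_2,\ \sqrt{d_i(t)^2-\|y\|^2}\Big]^\top. \tag{7}$$
The *patch* $\Phi_i(t,Y_i)$ lies on the sphere of radius $d_i(t)$ about the parent, and $\Phi_i(0,0)=p_i(0)$.

A *lane* is a segment $\{c\}\times[-a_i,a_i]$ or $[-a_i,a_i]\times\{c\}$ with $|c|\le a_i$. Any two perpendicular lanes meet. The clearance of a lane $\Lambda$ is
$$c_\Lambda(t)=\min\Big\{a_i,\ \min_{j\in\mathcal S_i,\ y\in\Lambda}\|p_j(t)-\Phi_i(t,y)\|\Big\}. \tag{8}$$

**Step I-b.** Start with $t_0=0$, $y^0=0$ and $\Lambda_0=[-a_i,a_i]\times\{0\}$. At time $t_k$, choose a lane $\Lambda_{k+1}$ perpendicular to $\Lambda_k$ with the largest clearance, preferring one nearest to $y^k$. Let $y^{k+1}$ be the point where the two lanes meet. For $t\ge t_k$ put
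$$\begin{aligned}
\sigma_k(t)&=20\max\Big\{0,\ 1-\frac{c_{\Lambda_k}(t)}{c_{\Lambda_k}(t_k)},\ 1-\frac{c_{\Lambda_{k+1}}(t)}{c_{\Lambda_{k+1}}(t_k)}\Big\},\\
y(t)&=y^k+\sigma_k(t)\,(y^{k+1}-y^k).
\end{aligned} \tag{9}$$
Use (9) until the first time $t_{k+1}$ at which $\sigma_k=1$, with $t_{k+1}=\infty$ if there is none. Thus the reference reaches the new lane as soon as either lane has lost 5% of its clearance. The reference pose is
$$p_i^r(t)=\Phi_i(t,y(t)),\qquad R_i^r(t)=R_{i^-}(t)Q_i(t).$$

**Step II-a.** Define $\eta_i$ by $\exp S(\eta_i)=(R_i^r)^\top R_i$ and $\|\eta_i\|<\pi$. Put
$$e_i=(p_i-p_i^r,\ \eta_i),\qquad \xi_i=\frac{e_i}{\epsilon_i\rho},\qquad v_{i,\rm des}=-\rho\,\psi(\xi_i). \tag{10}$$

**Step II-b.** Choose $\kappa_i>\|v_i(0)\|$ and $\gamma_i>0$, and apply
$$\zeta_i=\frac{v_i-v_{i,\rm des}}{\kappa_i\rho},\qquad u_i=-\gamma_i\psi(\zeta_i). \tag{11}$$

**Remark 1.** Formula (8) involves only distances, and $\psi$ commutes with rotations. The protocol can therefore be evaluated in the agent's own frame. It uses no messages and no velocity of another body, and the number $N$ does not appear in (7)–(11). If no senior comes within $a_i$ of the patch, then $y\equiv0$ and no evasive motion occurs.

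### 4.3 Stability Analysis

The clearance depends on how crowded the surroundings of an agent become. Along a solution, define
$$n_i=\max\Big\{1,\ \sup_{t\ge0}\big|\{j\in\mathcal S_i:\|p_j(t)-p_i(t)\|<\ell_i\}\big|\Big\}\le\max\{1,|\mathcal S_i|\}.$$

**Theorem 1.** *Let Assumptions 1 and 3 hold, and apply (7)–(11). Every maximal solution exists on $[0,\infty)$ and satisfies (4). All $x_i,v_i,u_i$ are bounded, $\|v_i\|\le C\rho$, and*
$$\|p_i(t)-p_j(t)\|>\frac{9\,\ell_i}{40\,n_i}-\epsilon_i\rho(t)\qquad\text{for all }i\in\mathcal V,\ j\in\mathcal S_i,\ t\ge0. \tag{12}$$
*Agent $i$ uses only bodies within its sensing range. It switches finitely often on bounded intervals, and finitely often in total if $\beta>0$.*

*Proof.* The equations of agent $i$ involve only the anchor and its seniors, so we argue by induction on $i$. Suppose that $x_0,\dots,x_{i-1}$ are defined on $[0,\infty)$, bounded and tame. Write $a=a_i$ and $\Phi=\Phi_i$. The outcome of Step I depends only on signals that are already defined.

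**Phase A: the reference.** On $Y_i$ we have $\|y\|^2\le2a^2\le d_i^2/8$. The square root in (7) therefore varies over $Y_i$ by at most $2a^2/d_i\le a/2$. Hence
$$\operatorname{diam}\Phi(t,Y_i)\le\sqrt{8a^2+a^2/4}<2.9\,a. \tag{13}$$
Let $\nu$ be the largest number of seniors that are simultaneously at distance less than $a$ from the patch. Put $\nu=1$ if there are never any.

*At every time, each of the two directions contains a lane with $c_\Lambda\ge a/\nu$.* To see this, take the $\nu+1$ parallel lanes with offsets $-a+2ak/\nu$, $k=0,\dots,\nu$. Their images lie in parallel planes spaced $2a/\nu$ apart. A senior is at distance less than $a/\nu$ from at most one of these planes. At most $\nu$ seniors are at distance less than $a/\nu$ from the patch. So one of the $\nu+1$ lanes has the stated clearance.

We next show that $c_{\Lambda_k}(t_k)\ge0.95\,a/\nu$ for all $k$. Initially all seniors are at distance at least $4a$ from $\Phi(0,0)$, so $c_{\Lambda_0}(0)=a$ by (13). The chosen lane satisfies $c_{\Lambda_{k+1}}(t_k)\ge a/\nu$. Since $\sigma_k(t_{k+1})=1$, it still has at least $0.95$ times this clearance at $t_{k+1}$. This proves the bound, and shows that (9) is well defined.

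Between $t_k$ and $t_{k+1}$ we have $0\le\sigma_k\le1$. Both $y^k$ and $y^{k+1}$ belong to $\Lambda_k$, so $y(t)\in\Lambda_k$. For every senior $j$, therefore,
$$\|p_i^r(t)-p_j(t)\|\ge c_{\Lambda_k}(t)\ge0.95^2\,\frac a\nu>\frac{9\ell_i}{40\nu}. \tag{14}$$

The signals $p_j(\cdot)-\Phi(\cdot,y)$ are tame, with one constant for all $j\in\mathcal S_i$ and $y\in Y_i$. Taking minima preserves this property, so the $c_\Lambda$ are tame with one constant. The denominators in (9) are at least $0.95\,a/\nu$. Hence $|\dot\sigma_k|\le C\rho$, with $C$ independent of $k$.

As $\sigma_k$ passes from $0$ to $1$ between switches, $\int_{t_k}^{t_{k+1}}\rho\,dt\ge1/C$ whenever $t_{k+1}$ is finite. This proves the assertions on switching. The signal $y$ is continuous across switches, and $\|\dot y\|\le2aC\rho$. Thus $(p_i^r,R_i^r)$ is defined on $[0,\infty)$, bounded and tame, and it starts at $x_i(0)$.

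**Phase B: tracking.** By Lemma 3 in Appendix A, every maximal solution of agent $i$ exists on $[0,\infty)$. It has bounded $x_i$ and $u_i$, and satisfies $\|v_i\|\le C\rho$ and $\|e_i\|<\epsilon_i\rho$. In particular $x_i$ is tame, which closes the induction. Since $\|p_i^r-p_{i^-}\|=d_i$ and $\|\eta_i\|=\angle(Q_i^\top R_{i^-}^\top R_i)$, we obtain (4). The parent stays in range because $d_i+\epsilon_i\rho\le s_i$.

**Phase C: sensing and clearance.** Only seniors at distance less than $a$ from the patch affect (8). By (13), such a senior is at distance less than
$$a+2.9a+\epsilon_i\le4a=\ell_i<s_i$$
from $p_i$. Agent $i$ therefore senses it, and $\nu\le n_i$. Now (12) follows from (14) and $\|p_i-p_i^r\|<\epsilon_i\rho$. ∎

**Corollary 1.** *Under Assumptions 1 and 2, the protocol (6)–(11) with sufficiently small $\epsilon_i$ solves Problem 1 with*
$$\delta=\frac{\ell}{5(N-1)} .$$
*The errors converge exponentially, from all initial attitudes and velocities.*

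*Proof.* Apply Lemma 2 and Theorem 1 with $\epsilon_i\le\ell/(40(N-1))$. In every pair, one agent is a senior of the other, and $n_i\le N-1$. ∎

**Remark 2.** If all final widths in (3) are positive, the profiles (6) stay a positive distance inside the funnels. One may then keep those profiles and use $\beta=0$ in (4), (10) and (11). Theorem 1 gives (3) and (12) for a bounded Lipschitz anchor and arbitrary Lipschitz obstacles.

**Remark 3.** The orientation errors of [4] are differences of Euler angles $q_i$. They are covered too, provided the pitch angles stay bounded away from $\pm\pi/2$, as the proof in [4] also requires. Replace $\eta_i$ by $q_i-q_i^r$, where $q_i^r-q_{i^-}$ moves from its initial to its desired value with weight $\rho$. Multiply $v_{i,\rm des}$ by $J_i^{-1}$, where $(\dot p_i,\dot q_i)=J_iv_i$. Then $J_i$, $J_i^{-1}$ and their partial derivatives are bounded, and $\dot e_i=-\rho\psi(\xi_i)+O(\rho)$. These facts replace (16) in the proof of Lemma 3.

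### 4.4 A Larger Clearance from Absolute Positions

In [4] each agent also knows its own position in a common frame. Together with the initial width of the funnels (3), this gives a larger clearance. Let $L$ bound all initial and desired edge lengths, and put
$$K=L/\ell\ge1,\qquad m=\min\{\lceil\sqrt N\rceil,\ \lceil18K^2\rceil\}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with no obstacles and $r_i+r_j\le\ell/(9m)$ for all $i\ne j$. Suppose that the agents know their absolute positions, share a clock and off-line design constants, and each receive one real number from their parent before moving. Then Problem 1 is solvable with*
$$\delta=\frac{\ell}{9m},$$
*and the errors converge exponentially. No agent needs to sense a non-adjacent agent.*

*Proof.* Put $H=\ell/8$, $h=H/m$ and $\lambda=1/(4K)$.

**Phase A: labels.** We give each agent a label $(\alpha_i,\alpha_i')\in\{0,\dots,m-1\}^2$ with the following property.

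(∗) If two agents have the same label, their initial positions differ by at least $L$ in one of the first two coordinates, or by at least $9KL$ in the third.

If $m^2\ge N$, use distinct labels. Otherwise $m\ge18K^2$. Partition space into half-open cubes of side $\ell/2$, each of which contains at most one initial position. Reduce the three indices of a cube modulo
$$\lceil2K\rceil+1,\qquad \lceil2K\rceil+1,\qquad \lceil18K^2\rceil+1 .$$
There are at most $(4K)^2\cdot20K^2\le m^2$ residue classes. Giving each class its own label ensures (∗).

Define the lattice
$$\Gamma_i=h\,(\alpha_i,\ \alpha_i',\ \alpha_i+\alpha_i')+H\mathbb Z^3 .$$
Its coordinates are multiples of $h$, and any two of them determine the label. Let $[z]_i$ be a point of $\Gamma_i$ nearest to $z$. Each coordinate of $[z]_i-z$ has modulus at most $H/2$.

**Phase B: references.** Let $A_i=[p_i(0)/2]_i$. The final position $B_i$ has the first two coordinates of $[\lambda p_i(0)]_i$ and a third coordinate $Z_i$, which we now define. Write $z_i$ for the third coordinate of $\lambda p_i(0)$, and put $Z_1=z_1$.

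For $i\ge2$, the distance $g_i$ between the first two coordinates of $B_i$ and $B_{i^-}$ is at most $\lambda L+\sqrt2H<\ell/2$. Hence $b_i=(d_{i,\rm des}^2-g_i^2)^{1/2}$ lies in $[\ell/2,L]$. Agent $i$ receives $Z_{i^-}$ and sets
$$Z_i=\begin{cases}Z_{i^-}-b_i,& Z_{i^-}\ge z_i,\\ Z_{i^-}+b_i,& Z_{i^-}<z_i.\end{cases}$$
Then $\|B_i-B_{i^-}\|=d_{i,\rm des}$. Also $|Z_i-z_i|\le L$ by induction, because $|Z_{i^-}-z_i|\le L+\ell/4$ gives
$$|Z_i-z_i|=\big|\,|Z_{i^-}-z_i|-b_i\big|\le\max\{b_i,\ L+\ell/4-b_i\}\le L .$$

The reference $P_i(t)$ makes five straight moves at constant velocity, each of duration $T$, and then rests. Move 1 goes from $p_i(0)$ to $p_i(0)/2$, and move 2 goes to $A_i$. Moves 3, 4 and 5 change the first, second and third coordinate, respectively, to that of $B_i$. By linear interpolation,
$$P_i(t)=D(t)p_i(0)+w_i(t). \tag{15}$$
Here $D(t)$ is a diagonal matrix common to all agents. Its entries lie in $[\lambda,1]$, and in $[\lambda,1/2]$ after move 1. The coordinates of $w_i$ have modulus at most $H/2$, except that from move 5 on the third has modulus at most $L$.

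We claim that $\|P_i-P_j\|\ge h$ for all $i\neq j$ and all times. During moves 1 and 2 the distance is at least $\ell/2-\sqrt3H>H$. Afterwards there are two cases.

- *The labels differ.* At each time, the same two coordinates of all references are at rest at their lattice values. They determine the label, so $P_i$ and $P_j$ differ by at least $h$ in one of them.
- *The labels agree.* By (∗) and (15), some coordinate differs by at least $\lambda L-H=H$, or by at least $9\lambda KL-2L=L/4\ge H$.

This proves the claim.

**Phase C: the funnels.** Write the distance funnel as $\underline d_i(t)<\|p_i-p_{i^-}\|<\overline d_i(t)$. The bounds are smooth, with $\underline d_i(0)=d_{i,\rm col}<h$ and $\overline d_i(0)=d_{i,\rm con}$. Choose $T$ so small that, on $[0,5T]$ and for all $i\ge2$,
$$\underline d_i<h,\qquad \overline d_i\ge\tfrac34d_{i,\rm con},\qquad |\dot{\overline d}_i|\le\frac{d_{i,\rm con}}{2T}.$$
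The lower bound then holds for the references, by the claim. For the upper bound, let $d_i^0<d_{i,\rm con}$ be the initial edge length.

- In move 1 the length is $(1-\frac t{2T})d_i^0<(1-\frac t{2T})d_{i,\rm con}\le\overline d_i(t)$.
- In moves 2–4 it is at most $d_i^0/2+\sqrt3H\le\frac34d_i^0<\overline d_i(t)$.
- In move 5 it is at most $\max\{\frac34d_i^0,d_{i,\rm des}\}<\overline d_i(t)$, by convexity of the norm.

After time $5T$ the length equals $d_{i,\rm des}$. Choose $\beta$ as in Lemma 2. By compactness of $[0,5T]$ and $\rho_i^p\ge\rho$, there is $\mu>0$ such that every reference edge stays at least $\mu\rho(t)$ from both bounds.

Apply (10)–(11) with $p_i^r=P_i$, $R_1^r=R_1(0)$, and $R_i^r=R_{i^-}Q_i$ for $i\ge2$, where $Q_i$ is given by (6). Take the $\epsilon_i$ as in Lemma 2, and also $2\epsilon_i\le\min\{\mu,\ell/(72m)\}$. Each $P_i$ is bounded and tame, so Lemma 3 applies to the agents in order. It gives bounded signals and $\|p_i-P_i\|<\epsilon_i\rho$. Hence the distance funnels hold, $|e_i^p|\le C\rho$, and
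$$\|p_i-p_j\|>h-\frac{\ell}{72m}=\frac{\ell}{9m}.$$
The orientation errors are bounded as in Lemma 2. ∎

**Remark 4.** The two theorems complement each other. Theorem 2 completes its motion while the funnels are still wide, so its references can be fast. Theorem 1 needs no initial width. The inputs are bounded in both cases, but we claim no bound that is uniform or polynomial in $N$.

## 5 Limits on the Clearance

The following statements concern continuous trajectories, so they apply to centralized controllers as well. In (a) and (c), $\mathcal G$ is the whole initial mutual-sensing graph and the final funnel widths are positive, as in [4]. The radii may be arbitrarily small.

**Theorem 3.**

*(a) For every $N\ge3$ and $\ell>0$ there is an instance satisfying Assumption 2 in which every motion obeying (3) brings two agents within distance $5\ell/\sqrt{N-1}$.*

*(b) For every $n\ge2$ there is an instance satisfying Assumption 3, with one agent, a fixed anchor and $n$ obstacles, in which every motion obeying (4) comes within distance $\pi\ell_1/n+\epsilon_1$ of an obstacle.*

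*(c) There is a family of three-agent instances satisfying Assumption 2, differing only in an initial bearing $b\in\mathbb S^2$, with the following property. If the motions obey (3) and are jointly continuous in $(t,b)$, then $p_2(t)=p_3(t)$ for some $t$ and $b$.*

*Proof.* (a) Take a star with $p_1(0)=0$ and, for $i\ge2$,
$$p_i(0)=3^i\ell\,\mathbf e_1,\qquad s_i=\tfrac32\,3^i\ell,\qquad d_{i,\rm des}=\ell .$$
Let $s_1=s_N$. Leaves $i<j$ start at least $2\cdot3^i\ell>s_i$ apart, so the mutual-sensing graph is the star. Put $n=N-1$. Choose the final widths so small that (3) eventually forces $|\,\|p_i-p_1\|-\ell\,|\le\ell/(2\sqrt n)$.

Let $c$ be the least distance between the $n$ unit vectors pointing from $p_1$ to the leaves. The open caps of chordal radius $c/2$ about them are disjoint, and each has area $\pi c^2/4$. Hence $c\le4/\sqrt n$. The two corresponding leaves are within $c\ell+\ell/\sqrt n\le5\ell/\sqrt n$ of each other.

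(b) Put the anchor at the origin and let $d_1\equiv\ell_1$. The agent starts on the equator of the sphere of radius $\ell_1$. The obstacles move on this sphere at longitudes $2\pi j/n$, with common colatitude $\pi\min\{t,1\}$. They are tame and start at distance $\sqrt2\,\ell_1$ from the agent.

By the intermediate value theorem, the agent has the same colatitude as the obstacles at some $t\in[0,1]$. Its radial projection onto the sphere is then within $\pi\ell_1/n$ of an obstacle, and within $\epsilon_1$ of the agent.

(c) Let agent $1$ be the parent of agents $2$ and $3$. Take
$$p_1(0)=0,\quad p_2(0)=10\,\mathbf e_1,\quad p_3(0)=2b,\quad s_1=s_2=11,\quad s_3=3,$$
with $d_{2,\rm des}=1$ and $d_{3,\rm des}=2$. Agents $2$ and $3$ start at least $8$ apart, so they are not in mutual range. Choose the final widths so small that (3) forces $\|p_2-p_1\|<3/2<\|p_3-p_1\|$ at some time $t^*$.

Consider the degrees of maps from $b\in\mathbb S^2$ to $\mathbb R^3\setminus\{0\}$. The map $p_3-p_1$ never vanishes and has degree $1$ at $t=0$, so it has degree $1$ at $t^*$. At that time it is linearly homotopic, without zeros, to $p_3-p_2$, because $\|p_2-p_1\|<\|p_3-p_1\|$. Thus $p_3-p_2$ has degree $1$ at $t^*$.

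At $t=0$, however, $p_3-p_2$ takes values in an open half-space and has degree $0$. It must therefore vanish for some $(t,b)\in[0,t^*]\times\mathbb S^2$. ∎

By (a) and Theorem 2, the best worst-case clearance in the setting of [4], for bodies smaller than that clearance, is of order $\ell/\sqrt N$. By (b), the bound (12) is optimal in the presence of obstacles up to the factor $40\pi/9<14$, as $\epsilon_i\to0$. Part (c) applies to every locally Lipschitz closed loop whose initialization is continuous. Discrete choices such as those in Step I cannot be avoided.

## 6 Conclusions and Future Work

On trees, prescribed distance and orientation performance is compatible with an explicit clearance between all pairs of agents. The optimal order is $\ell/n$ against $n$ moving obstacles. It is $\ell/\sqrt N$ for a cooperating team with absolute positions and initially wide funnels. Under the latter conditions, bounded edge ratios give a clearance proportional to $\ell$ for teams of any size.

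We have not determined whether the order $\ell/\sqrt N$ is attainable in arbitrarily thin tubes, nor the optimal dependence on $K$. Measurement noise and input constraints also remain to be treated.

## Appendix A

**Lemma 3.** *Let Assumption 1 hold and let $0<\epsilon_i\le1$. Suppose that $(p_i^r,R_i^r)$ is bounded and tame, and starts at $x_i(0)$. Then every maximal solution of (1), (10), (11) exists on $[0,\infty)$, has bounded $x_i$ and $u_i$, and satisfies $\|e_i\|<\epsilon_i\rho$ and $\|v_i\|\le C\rho$.*

*Proof.* We drop the index $i$. The closed loop is continuous on the open set where $\|\xi\|<1$ and $\|\zeta\|<1$. The initial state lies in this set, since $\xi(0)=0$ and $\zeta(0)=v(0)/\kappa$. Let a maximal solution be defined on $[0,\tau)$. All constants below are independent of $\tau$.

Write $\dot R^r=R^rS(\omega^r)$ and $E=(R^r)^\top R$. Then $\dot E=ES(\omega-E^\top\omega^r)$. Differentiating $\operatorname{tr}E=1+2\cos\|\eta\|$ and using Rodrigues' formula gives $\eta^\top\dot\eta=\eta^\top(\omega-E^\top\omega^r)$. The logarithm is smooth on $\{\angle E\le1\}$. With $v^r=(\dot p^r,E^\top\omega^r)$ we therefore have, almost everywhere,
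$$e^\top\dot e=e^\top(v-v^r),\qquad \|\dot e\|\le C\|v-v^r\|,\qquad \|v^r\|\le C\rho. \tag{16}$$

Since $v=\rho(\kappa\zeta-\psi(\xi))$ and $\dot\xi=\dot e/(\epsilon\rho)+\beta\xi$,
$$\epsilon\,\xi^\top\dot\xi=\xi^\top\big(\kappa\zeta-\psi(\xi)-v^r/\rho\big)+\epsilon\beta\|\xi\|^2\le C-\frac{\|\xi\|^2}{1-\|\xi\|^2}.$$
By Lemma 1, $\|\xi\|$ is bounded away from $1$. It follows that $\|v\|\le C\rho$, and (16) then shows that $\dot\xi$ is bounded. Hence $\dot v_{\rm des}$ is bounded.

The reference is bounded, so $(x,v)$ stays in a compact set. On that set $f$ and $M^{-1}$ are bounded, and $\gamma M^{-1}\succeq\mu I$ for some $\mu>0$. From
$$\kappa\rho\,\dot\zeta=-M^{-1}\big(\gamma\psi(\zeta)+f\big)-\dot v_{\rm des}+\kappa\beta\rho\,\zeta$$
we obtain
$$\kappa\rho\,\zeta^\top\dot\zeta\le C-\mu\frac{\|\zeta\|^2}{1-\|\zeta\|^2}.$$
By Lemma 1 again, $\|\zeta\|$ is bounded away from $1$, so $u$ is bounded. If $\tau$ were finite, the solution would remain in a compact subset of the domain, which is impossible. Hence $\tau=\infty$. ∎
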